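# A trust region method for polynomial equations with a randomly planted solution: a convergence radius independent of the conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local error bound condition replaces nondegeneracy in the theory of trust region methods, but the guaranteed region of fast convergence still shrinks with the least positive singular value of the Jacobian. We remove this dependence for an arbitrary real polynomial map $f$ and a randomly planted solution. Let $f$ have degree at most $D$ and Jacobian rank at most $r$, and let $x^*$ be a standard Gaussian vector. With probability at least $1-\alpha$, a trust region method with a continuation step solves $f(x)=f(x^*)$ from every $x_0$ within distance $\Delta=c\alpha/(r^2D\ln(erD))$ of $x^*$, where $c$ is an absolute constant. It reaches the residual $2^{-q}\|f'(x_0)\|\Delta$ with $O(q^2)$ evaluations of $f$ and $f'$ in $O(q)$ parallel rounds, and its final convergence is superlinear. Neither the radius nor these counts depend on the coefficients of $f$. The proof rests on a two-sided stability property of the Jacobian. On high-dimensional systems with this property, the number of rounds is optimal among deterministic methods up to a factor $O(\log q)$.

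**Key words:** Nonlinear equations, Trust region method, Local error bound, Condition number, Evaluation complexity

## 1 Introduction

Fitting a model $f:\mathbb R^n\to\mathbb R^m$ to data $y$ leads to the system

$$F(x):=f(x)-y=0. \tag{1.1}$$

Its set of real solutions is $X^*$, and $F'(x)$ is its $m\times n$ Jacobian. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Euclidean norm of the entries of an array, and $B(x,\rho)$ for an open ball in $\mathbb C^n$. An *evaluation* returns $F$ and $F'$ at a real point. A *round* is a batch of evaluations whose points are all chosen before any of its results is seen.

Yamashita and Fukushima [17] found that the Levenberg–Marquardt method converges fast without a nonsingular Jacobian, provided that the local error bound

$$c\cdot \operatorname{dist}(x,X^*)\le\|F(x)\| \tag{1.2}$$

holds near a solution $x^*$; see also [6, 19]. Zhang and Wang [20] obtained a trust region method of order $2\gamma$ under (1.2) by using the radius $\|F(x_k)\|^\gamma$, where $1/2<\gamma<1$.

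These results admit zero singular values, but they remain sensitive to small ones. Let $\sigma$ be the least positive singular value of $F'(x^*)$, let $\kappa=\|F'(x^*)\|/\sigma$, and let $L$ be a Lipschitz constant of $F'$. Fast convergence is guaranteed only within a distance of order at most $\sigma/L$. Farther away, even if $\|F'^TF\|\ge\sigma\|F\|$ on the whole level set, Gauss–Newton type methods need on the order of $L\|F(x_0)\|/\sigma^2$ iterations in the worst case over maps with Lipschitz Jacobian [13, 18].

Small singular values are common in parameter estimation [16]. For a quadratic map with small integer coefficients, $\sigma$ can be exponentially small in $n$ at most points (Example 6.2). Work on Smale's 17th problem [2, 3, 11] controls the conditioning by making the equations random. It gives global results, but its polynomial bounds do not apply to an arbitrary prescribed model.

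In this paper the model is arbitrary and only the solution is random. Let $f$ be a polynomial map of degree at most $D$ with $\operatorname{rank}f'\le r$ everywhere, where $D,r\ge1$. Let $x^*$ have the normal distribution $N(\bar x,s^2I)$, let $0<\alpha<1$, and put

$$\Delta=\frac{\alpha s}{3\cdot10^5\,r^2D\ln(erD)} . \tag{1.3}$$

Our main result, Theorem 5.1, says that with probability at least $1-\alpha$ the system $f(x)=f(x^*)$ can be solved from every starting point within distance $\Delta$ of $x^*$. The number of evaluations needed for the residual $\epsilon$ is

$$O\big(\min\{\log 2\kappa,\ \bar q\}^2+\log\bar q\big),\qquad \bar q=\lceil\log_2(6\|F'(x_0)\|\Delta/\epsilon)\rceil .$$

Moreover, (1.2) holds on the whole ball with $c=\sigma/6$. Thus the conditioning disappears from the radius and enters the cost at most polylogarithmically. The system may be overdetermined, underdetermined or rank deficient. We know of no earlier guarantee of this kind for arbitrary polynomial maps. The underlying property is the following.

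**Definition 1.1.** *Let $F$ be holomorphic on $B=B(x^*,\rho)$ and real at real points, where $x^*\in\mathbb R^n$, and let $\tau\ge0$. We call $F'$ $\tau$-stable on $B$ if for all $z,z'\in B$ and $v\in\mathbb C^n$ there is $w\in\mathbb C^n$ such that*

$$\|w-v\|\le\tfrac1{10}\|v\|,\qquad \|F'(z')w-F'(z)v\|\le\tfrac1{10}\big(\|F'(z)v\|+\tau\|v\|\big). \tag{1.4}$$

*For $\tau=0$ we call $F'$ stable.*

Both the step and its effect may change by a small relative amount. Requiring $w=v$, or $F'(z')w=F'(z)v$, gives the one-sided invariance conditions used for ill-posed problems [4, 8]. Each of these can fail at arbitrarily short distances for quadratic maps (Example 6.1). The two-sided condition resembles multiplicative perturbation of matrices [5], and we show that it holds on most balls of radius $200\Delta$ for every polynomial map.

Several tools come from earlier work. The trust region radius is that of [20]. Our regularized equation is of Lavrentiev type [7], and resolvent bounds like Lemma 2.1 appear as a hypothesis in [14]. Polynomial predictors are standard in continuation [1]. Controlling degenerate frames through their minors is familiar from sub-Riemannian geometry [15]. The growth estimate for derivatives of a polynomial at a Gaussian point is due, with larger powers of the degree, to Kane [9] and Kelley and Meka [10].

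Section 2 gives the algorithm and proves convergence under stability. Section 3 establishes the error bound and superlinear convergence. Section 4 solves the regularized subproblem. Section 5 proves stability for polynomial and analytic maps, Section 6 gives examples and lower bounds, and Section 7 concludes.

## 2 Algorithm model and convergence

Given a real point $x_0$, put $M=\|F'(x_0)\|$. Let $F'(x_0)=U\Sigma V^T$ be the singular value decomposition with the zero singular values omitted, and let $Q=UV^T$, with $Q=0$ if $M=0$. Then $\|Q\|\le1$. Our first subproblem is the regularized equation

$$H_\mu(x):=Q^TF(x)+\mu(x-x_0)=0. \tag{2.1}$$

For affine $F$ its solution is $x_0-V(\Sigma+\mu I)^{-1}U^TF(x_0)$, a variant of the Levenberg–Marquardt curve. The second is a scaled form of the subproblem in [20]:

$$\min\ \|F(x)+F'(x)d\|\quad\text{s.t.}\quad\|d\|\le\Delta\,\theta(x)^\gamma,\qquad \theta(x)=\frac{\|F(x)\|}{M\Delta}. \tag{2.2}$$

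**Algorithm 2.1.**

*Step 0.* The input is $x_0$, $\Delta>0$, $\epsilon>0$ and $\gamma\in(1/2,1)$. If $\|F(x_0)\|\le\epsilon$, stop. Otherwise set $\bar q=\lceil\log_2(6M\Delta/\epsilon)\rceil$ and $q=3$.

*Step 1.* Compute an approximate solution $x$ of (2.1) for $\mu=2^{-q}M$, with the accuracy (2.8) below.

*Step 2.* If $\|F(x)\|\le\epsilon$, stop. Otherwise let $d$ solve (2.2).

*Step 3.* If $\theta(x+d)\le\theta(x)^{2\gamma}/4$, set $x:=x+d$ and go to Step 2. Otherwise set $q:=\min\{2q,\bar q\}$ and go to Step 1.

A *phase* is one execution of Step 1 together with the trial steps that follow it. Constants in $O(\cdot)$ depend only on $\gamma$. In Sections 2–4 the number $\Delta$ is arbitrary.

**Assumption 2.1.** Put $\rho=200\Delta$ and $\tau=\epsilon/(24\Delta)$. There is $x^*\in\mathbb R^n$ such that

(i) $F'$ is $\tau$-stable on $B=B(x^*,\rho)$;

(ii) $\|x_0-x^*\|\le\Delta$ and $\|F(x^*)\|\le\epsilon/24$.

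The first three lemmas use only that $F'$ is $\tau$-stable on $B$ and that $x_0\in B$ is real. In them $\rho>0$ and $\tau\ge0$ are arbitrary.

**Lemma 2.1.** *If $z\in B$, $\operatorname{Re}\mu>0$ and $|\mu|\ge\tau$, then*

$$\max\{|\mu|\|v\|,\ \|F'(z)v\|\}\le2\|H_\mu'(z)v\|\qquad\text{for all }v\in\mathbb C^n. \tag{2.3}$$

*Proof.* Denote the left side by $a$. Take $w$ from (1.4) with $z'=x_0$. Then

$$|\mu|\|w-v\|\le a/10,\qquad\|F'(x_0)w-F'(z)v\|\le a/5 .$$

The matrix $S=Q^TF'(x_0)=V\Sigma V^T$ is positive semidefinite, and $\|Sw\|=\|F'(x_0)w\|$. Since $\operatorname{Re}\mu>0$,

$$\|(S+\mu I)w\|\ge\big(\|F'(x_0)w\|^2+|\mu|^2\|w\|^2\big)^{1/2}\ge4a/5 .$$

Also $\|H_\mu'(z)v-(S+\mu I)w\|\le a/5+a/10$. Hence $\|H'_\mu(z)v\|\ge a/2$. □

**Lemma 2.2.** *Let $\Omega$ be an open subset of $\{\mu:\operatorname{Re}\mu>0,\ |\mu|>\tau\}$, and let $b\in\mathbb R^n$. Suppose that $\beta(\mu):=\|b-H_\mu(x^*)\|<|\mu|\rho/2$ on $\Omega$. Then there is a holomorphic map $\xi:\Omega\to B$, real for real $\mu$, such that $H_\mu(\xi(\mu))=b$ and*

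$$|\mu|\,\|\xi(\mu)-x^*\|\le2\beta(\mu),\qquad\|F(\xi(\mu))-F(x^*)\|\le2\beta(\mu). \tag{2.4}$$

*Proof.* By (2.3), $H_\mu'$ is invertible on $B$. Consider

$$\dot z=H_\mu'(z)^{-1}\big(b-H_\mu(x^*)\big),\qquad z(0)=x^* .$$

Again by (2.3), $\|\dot z\|\le2\beta(\mu)/|\mu|<\rho$ and $\|F'(z)\dot z\|\le2\beta(\mu)$. So the solution stays in a compact subset of $B$ and exists on $[0,1]$. The point $\xi(\mu)=z(1)$ satisfies $H_\mu(\xi(\mu))=b$ and (2.4). It depends holomorphically on $\mu$ because the right side of the equation is holomorphic in $(z,\mu)$. For real $\mu$ the equation and its initial value are real. □

**Lemma 2.3.** *We have $\|F'(z)\|\le(11M+\tau)/9$ on $B$. If $\tau\le M$, then for $x,x'\in B(x^*,\rho/2)$*

$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\frac{3M}{2\rho}\|x'-x\|^2. \tag{2.5}$$

*Proof.* Condition (1.4) with $z'=x_0$ gives $\frac9{10}\|F'(z)v\|\le(\frac{11}{10}M+\frac1{10}\tau)\|v\|$. If $\tau\le M$, then $\|F'\|\le4M/3$ on $B$. By Cauchy's estimate, $F'$ has the Lipschitz constant $8M/(3\rho)\le3M/\rho$ on $B(x^*,\rho/2)$. □

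**Lemma 2.4.** *Let Assumption 2.1 hold and let $\|F(x_0)\|>\epsilon$. Then $M>0$ and*

$$\bar q\ge3,\qquad\tau<2^{-\bar q-1}M. \tag{2.6}$$

*Equation (2.1) has a solution $x(\mu)$ that is holomorphic on $\{\operatorname{Re}\mu>0,\ |\mu|>\tau\}$, is real for real $\mu$, and satisfies*

$$\|x(\mu)-x^*\|\le4\Delta,\qquad\|F(x(\mu))\|\le5|\mu|\Delta. \tag{2.7}$$

*Proof.* Lemma 2.3 gives $\epsilon<\tau\Delta+(11M+\tau)\Delta/9$. As $\tau\Delta=\epsilon/24$, this yields $M\Delta>3\epsilon/4$, so $\bar q\ge3$. The second part of (2.6) follows from $2^{\bar q}<12M\Delta/\epsilon$. Finally, apply Lemma 2.2 with $b=0$, noting that $\beta(\mu)\le\tau\Delta+|\mu|\Delta\le2|\mu|\Delta$. □

Step 1 is required to return a real point with

$$\|x-x(2^{-q}M)\|\le2^{-7q}\Delta. \tag{2.8}$$

Section 4 shows how to compute one.

**Theorem 2.1.** *Under Assumption 2.1, Algorithm 2.1 stops at a point with $\|F(x)\|\le\epsilon$. All iterates and trial points lie within $7\Delta$ of $x^*$. Unless the algorithm stops in Step 0, it has $O(\log\bar q)$ phases, each with $O(\log\bar q)$ trial steps.*

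*Proof.* By (2.7), (2.8) and Lemma 2.3, the point returned by Step 1 satisfies

$$\|x-x^*\|\le5\Delta,\qquad\theta(x)\le5\cdot2^{-q}+\tfrac43\,2^{-7q}\le6\cdot2^{-q}<1. \tag{2.9}$$

Let $\theta_i$ be the value of $\theta$ after $i$ accepted steps of a phase. Step 3 gives

$$\theta_i\le4^{-i}\quad(i\ge0),\qquad\theta_i\le4^{-(2\gamma)^{i-1}}\quad(i\ge1). \tag{2.10}$$

The trial steps of the phase therefore have total length at most $\Delta\sum_{i\ge0}4^{-i\gamma}\le2\Delta$. The algorithm stops as soon as $\theta\le6\cdot2^{-\bar q}$, so (2.10) bounds the number of trial steps in a phase. By (2.9), a phase with $q=\bar q$ stops at once. This value is reached after $O(\log\bar q)$ doublings. □

**Remark.** The point $x^*$ need not be an exact solution. If the data contain an error of norm at most $\eta>0$, we may take $\epsilon=24\eta$.

## 3 Superlinear convergence

We now turn to exact data.

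**Assumption 3.1.** $F(x^*)=0$, $F'(x^*)\ne0$, and $F'$ is stable on $B=B(x^*,\rho)$.

Recall that $\sigma$ is the least positive singular value of $F'(x^*)$ and that $\kappa=\|F'(x^*)\|/\sigma$.

**Lemma 3.1.** *Under Assumption 3.1, for real $x$ we have*

$$\|F'(x)^TF(x)\|\ge\frac\sigma6\|F(x)\|\qquad\text{if }\|x-x^*\|<\rho/4, \tag{3.1}$$

$$\frac\sigma6\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\text{if }\|x-x^*\|<\rho/8. \tag{3.2}$$

*Proof.* Let $t=\|x-x^*\|<\rho/4$. We may assume that $F(x)\ne0$. Form $Q$ and $H_\mu$ with $x$ in place of $x_0$, and put $b=Q^TF(x)=H_\mu(x)$. On the connected set $\Omega=\{\operatorname{Re}\mu>0,\ |\mu|>\|b\|/t\}$ we have

$$\beta(\mu)\le\|b\|+|\mu|t<|\mu|\rho/2 ,$$

so Lemma 2.2 applies with $\tau=0$. When $|\mu|>\sup_B\|F'\|$, the map $H_\mu$ is injective on the convex set $B$, and hence $\xi(\mu)=x$. By the identity theorem, $\xi\equiv x$ on $\Omega$. Letting $\mu\downarrow\|b\|/t$ in (2.4) gives

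$$\|F(x)\|\le4\|Q^TF(x)\|. \tag{3.3}$$

In particular $F'(x)\ne0$. Let $\sigma_x$ be its least positive singular value, with unit right singular vector $v$. By (1.4) there is $w$ with $\|w-v\|\le0.1$ and $\|F'(x^*)w\|\le1.1\sigma_x$. The orthogonal projection $w_0$ of $w$ onto $\ker F'(x^*)$ satisfies $\|w-w_0\|\le1.1\sigma_x/\sigma$ and $\|w_0\|\le1.1$. Applying (1.4) to $w_0$ gives $v_0\in\ker F'(x)$ with $\|v_0-w_0\|\le0.11$. Since $v\perp v_0$,

$$1\le\|v-v_0\|\le0.21+1.1\sigma_x/\sigma ,$$

so $\sigma_x\ge2\sigma/3$. Now (3.1) follows from (3.3) and $\|F'(x)^TF(x)\|\ge\sigma_x\|Q^TF(x)\|$.

For (3.2) we use the usual variational argument. Let $t<\rho/8$ and $0<c<\sigma/6$. Let $u$ minimize $\|F(u)\|+c\|u-x\|$ over the real points with $\|u-x^*\|\le\rho/2$. Comparison with $x^*$ gives $\|u-x\|\le t$, so $\|u-x^*\|<\rho/4$. If $F(u)\neq0$, then by (3.1) the gradient of $\|F\|$ at $u$ has norm greater than $c$, contrary to minimality. Thus $u\in X^*$, and comparison with $x$ gives $c\|u-x\|\le\|F(x)\|$. Let $c\uparrow\sigma/6$. □

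By (3.1), every stationary point of $\|F\|^2$ at distance less than $\rho/4$ from $x^*$ is a solution, however small $\sigma$ is.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold with the same $x^*$ and $\rho$, and put*

$$\theta_*=(8\kappa)^{-1/(1-\gamma)},\qquad q_*=\lceil\log_2(6/\theta_*)\rceil=O(\log2\kappa).$$

*Once an iterate satisfies $\theta(x)\le\theta_*$, all later trial steps are accepted, so the residual decreases with order $2\gamma$ until termination. Every phase has $q\le2q_*$, and every phase but the last has $O(\log q_*)$ trial steps.*

*Proof.* Lemma 2.3, with $x^*$ in place of $x_0$ and $\tau=0$, gives $M\le\frac{11}9\|F'(x^*)\|$. Let $x$ be an iterate with $\theta=\theta(x)\le\theta_*$, and let $\hat x$ be a nearest solution. Since $7\Delta<\rho/8$, (3.2) gives

$$\|\hat x-x\|\le6\theta M\Delta/\sigma\le8\kappa\theta\Delta\le\Delta\theta^\gamma .$$

As in [20], $\hat x-x$ is therefore feasible in (2.2). Two applications of (2.5) give

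$$\|F(x+d)\|\le\|F(x)+F'(x)(\hat x-x)\|+\frac{3M}{2\rho}\|d\|^2\le\frac{3M}{\rho}\Delta^2\theta^{2\gamma}.$$

Hence $\theta(x+d)\le\frac3{200}\theta^{2\gamma}$. The step is accepted, and the argument repeats.

By (2.9), a phase with $q\ge q_*$ is the last one. Since $q_*\ge3$, this gives $q\le2q_*$. By (2.10), every phase reaches $\theta\le\theta_*$ within $O(\log q_*)$ accepted steps, unless it ends earlier. □

## 4 Approximate algorithm for the subproblem

Newton's method for (2.1) is only guaranteed to converge within a distance of order $\mu\rho/M$ from $x(\mu)$. For $\mu=2^{-q}M$ this is exponentially small. However, by Lemma 2.4 the path is bounded and holomorphic in $\log\mu$ on a strip of fixed width. An extrapolation of order $q$ therefore predicts it with exponential accuracy.

Put $h=1/(32q)$ and $\mu_k=2^{-kh}M$, and let

$$T_k(x)=x-H_{\mu_k}'(x)^{-1}H_{\mu_k}(x)$$

be the Newton map.

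**Algorithm 4.1.**

*Step 1.* For $k=1-q,\dots,0$, obtain $u_k$ by applying $T_k$ exactly $3q$ times, starting at $x_0$. Set $i=0$.

*Step 2.* Let $p$ be the vector polynomial of degree less than $q$ with $p(k)=u_k$ for $(i-1)q<k\le iq$.

*Step 3.* Set $u_k=T_k(p(k))$ for $iq<k\le(i+1)q$.

*Step 4.* Set $i:=i+1$. If $i<32q$, go to Step 2. Otherwise return $u_{32q^2}$.

The algorithm uses $35q$ rounds of $q$ evaluations each.

**Lemma 4.1.** *Let Assumption 2.1 hold, let $\|F(x_0)\|>\epsilon$, and let $3\le q\le\bar q$. Then Algorithm 4.1 is well defined, and for all $k$*

$$\|u_k-x(\mu_k)\|\le E:=2^{-7q}\Delta. \tag{4.1}$$

*In particular, its output satisfies (2.8).*

*Proof.* If $\|x-x(\mu_k)\|\le5\Delta$, then $x\in B(x^*,\rho/2)$, and (2.3) and (2.5) give

$$\|T_k(x)-x(\mu_k)\|\le\frac{3M}{200\,\mu_k\Delta}\|x-x(\mu_k)\|^2. \tag{4.2}$$

In Step 1 we have $\mu_k\ge M$ and $\|x_0-x(\mu_k)\|\le5\Delta$. Each Newton step thus divides the error by at least $8$, and the final error is at most $5\Delta2^{-9q}\le5E/64$.

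Now put $\chi(t)=x(2^{-t}M)$. By (2.6) and (2.7), $\chi$ is holomorphic, with $\|\chi-x^*\|\le4\Delta$, on the open unit disc around each real $t\le q$. Cauchy's estimate gives

$$\|\chi^{(q)}(t)\|\le4\Delta\,q!\qquad(t\le q).$$

Assume (4.1) at the nodes of Step 2, and let $iq<k\le(i+1)q$. Let $\tilde p$ interpolate the exact values $x(\mu_j)=\chi(jh)$ at these nodes. Each node is within $2q$ of $k$. The Lagrange remainder formula, applied to every real unit linear functional, gives

$$\|\tilde p(k)-x(\mu_k)\|\le4\Delta(2qh)^q=4\Delta\,16^{-q}.$$

Translate the nodes to $1,\dots,q$, so that $q<k\le2q$. The Lagrange basis polynomials $\ell_j$ satisfy

$$\sum_{j=1}^q|\ell_j(k)|\le\sum_{j=1}^q\frac{(2q-1)!/q!}{(j-1)!\,(q-j)!}=\binom{2q-1}{q}2^{q-1}\le8^q .$$

Hence $\|p(k)-\tilde p(k)\|\le8^qE=\Delta16^{-q}$, and the error of the prediction $p(k)$ is at most $5\Delta16^{-q}$. Since $M/\mu_k\le2^q$, (4.2) gives

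$$\|u_k-x(\mu_k)\|\le\frac{3\cdot2^q}{200}\cdot25\Delta\,2^{-8q}=\frac38E .$$

This completes the induction. □

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\|F(x_0)\|>\epsilon$. Algorithm 2.1, with Algorithm 4.1 in Step 1, finds a point with $\|F(x)\|\le\epsilon$ using*

$$O(\bar q^{\,2})\ \text{evaluations in}\ O(\bar q)\ \text{rounds}. \tag{4.3}$$

*If Assumption 3.1 also holds, with the same $x^*$ and $\rho$, and $\ell=\min\{\log2\kappa,\bar q\}$, then it uses*

$$O(\ell^2+\log\bar q)\ \text{evaluations in}\ O(\ell+\log\bar q)\ \text{rounds}. \tag{4.4}$$

*Proof.* Let $\hat q$ be the last value of $q$. Since $q$ is doubled, except possibly the last time, all calls of Algorithm 4.1 together use $O(\hat q^2)$ evaluations in $O(\hat q)$ rounds. Each trial step costs one evaluation. Theorem 2.1 gives $\hat q\le\bar q$ and $O(\log^2\bar q)$ trial steps, which proves (4.3).

Under Assumption 3.1, put $q'=\min\{q_*,\bar q\}=O(\ell)$. Theorems 2.1 and 3.1 give $\hat q\le2q'$ and $O(\log^2q'+\log\bar q)$ trial steps, which proves (4.4). □

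**Remark.** Apart from one singular value decomposition and the extrapolations, each evaluation is accompanied by at most one linear system or one subproblem (2.2). Lemma 4.1 remains true if every Newton step is computed with an error of norm at most $E/2$, because $\frac5{64}+\frac47<1$ and $\frac38+\frac12<1$. By (2.9), a single call of Algorithm 4.1 with $q=\bar q$ already achieves (4.3).

## 5 Polynomial and analytic systems

Let $P_j(z)$ be the vector of all $j\times j$ minors of $f'(z)$. We first show that the Jacobian is stable if each $P_j$ changes little relative to its own size.

**Lemma 5.1.** *Let $f$ be a real polynomial map. If*

$$\|P_j(z)-P_j(x^*)\|\le\tfrac1{30}\|P_j(x^*)\|\qquad\text{for all }j\ge1\text{ and }z\in B(x^*,\rho), \tag{5.1}$$

*then $f'$ is stable on $B(x^*,\rho)$.*

*Proof.* Fix $\mu>0$ and put

$$A(z)=\begin{pmatrix}\mu I\\ f'(z)\end{pmatrix}.$$

Let $\omega(z)\ne0$ be the exterior product of the $n$ columns of $A(z)$. Its coordinates are $\mu^n$ and the entries of the vectors $\mu^{n-j}P_j(z)$, with signs that do not depend on $z$. So (5.1) gives $\|\omega(z)-\omega(x^*)\|\le\|\omega(x^*)\|/30$. For any $z,z'$ in the ball it follows that

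$$\|\omega(z')-\omega(z)\|\le\tfrac2{29}\|\omega(z')\| .$$

Let $a=A(z)v$, so that $a\wedge\omega(z)=0$. Exterior multiplication by $a$ has norm at most $\|a\|$. Therefore

$$\operatorname{dist}\big(a,\operatorname{range}A(z')\big)=\frac{\|a\wedge\omega(z')\|}{\|\omega(z')\|}=\frac{\|a\wedge(\omega(z')-\omega(z))\|}{\|\omega(z')\|}\le\frac2{29}\|a\| .$$

In other words, for each $\mu>0$ there is $w$ with

$$\mu^2\|w-v\|^2+\|f'(z')w-f'(z)v\|^2\le\big(\tfrac2{29}\big)^2\big(\mu^2\|v\|^2+\|f'(z)v\|^2\big).$$

If $f'(z)v\ne0$, take $\mu=\|f'(z)v\|/\|v\|$. Then (1.4) holds with $\tau=0$, because $2\sqrt2/29<1/10$. If $f'(z)v=0$, let $\mu\to0$ and take a limit point of the bounded family of vectors $w$. □

The next two lemmas give the estimate of [9, 10] with linear dependence on the degree. The first uses the classical argument for Kolmogorov's weak type inequality.

**Lemma 5.2.** *Let $p$ be a real trigonometric polynomial of degree at most $\nu$, where $\nu\ge1$. Let $\varphi$ be uniform on $[0,2\pi]$, and let $K>0$. Then*

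$$\Pr\big[\,|p'(\varphi)|>K|p(\varphi)|\,\big]\le2\nu/K .$$

*Proof.* We may assume that $p\not\equiv0$. Factor the polynomial $e^{i\nu\varphi}p(\varphi)$ in the variable $e^{i\varphi}$, and use $|e^{i\varphi}-\zeta|=|1-\bar\zeta e^{i\varphi}|$ for the roots $\zeta$ in the unit disc. This gives

$$|p(\varphi)|=c\prod_{l=1}^{2\nu}|1-a_le^{i\varphi}|,\qquad|a_l|\le1 ,$$

where some $a_l$ may be zero. Put

$$G(z)=\frac12\sum_{l=1}^{2\nu}\frac{1+a_lz}{1-a_lz}.$$

Then $\operatorname{Re}G\ge0$ in the unit disc, $G(0)=\nu$, and $p'(\varphi)/p(\varphi)=\operatorname{Im}G(e^{i\varphi})$ wherever $p(\varphi)\ne0$.

The rational function $G/(G+K)$ is bounded in the disc, hence holomorphic on its closure. Its real part is nonnegative there, and is at least $1/2$ where $|G|\ge K$. Its mean over the circle is $\nu/(\nu+K)$. The claim follows from Markov's inequality. □

**Lemma 5.3.** *Let $P$ be a real vector-valued polynomial on $\mathbb R^n$ of degree at most $\nu$, where $\nu\ge1$. For a standard Gaussian vector $x$ and $K>0$,*

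$$\Pr\big[\,\|P'(x)\|_F>K\|P(x)\|\,\big]\le43\nu/K .$$

*Proof.* Let $g$ and $\zeta$ be standard Gaussian vectors in the domain and the target space, with $x,g,\zeta$ independent. Apply Lemma 5.2 to

$$p(\varphi)=\zeta^TP(x\cos\varphi+g\sin\varphi).$$

Rotating the pair $(x,g)$ by $\varphi$ does not change its law. Hence

$$\Pr\big[\,|\zeta^TP'(x)g|>\tfrac K2|\zeta^TP(x)|\,\big]\le4\nu/K. \tag{5.2}$$

Fix $x$ with $\|P'(x)\|_F>K\|P(x)\|$. The variable $Z=\|P'(x)g\|^2$ satisfies $\mathbb EZ=\|P'(x)\|_F^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z>\mathbb EZ/4$ with probability at least $3/16$.

In that case the vectors $a=P'(x)g$ and $b=\frac K2P(x)$ satisfy $\|a\|>\|b\|$. The Gaussian variables $\zeta^T(a-b)$ and $\zeta^T(a+b)$ are then positively correlated. So they have the same sign, that is, $|\zeta^Ta|>|\zeta^Tb|$, with probability at least $1/2$.

Thus the event in (5.2) has conditional probability at least $3/32$ for each such $x$. The claim follows since $128/3<43$. □

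We can now prove the main result.

**Theorem 5.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be a nonconstant polynomial map of degree at most $D$ with $\operatorname{rank}f'\le r$ on $\mathbb R^n$. Let $x^*\sim N(\bar x,s^2I)$ with $s>0$, let $0<\alpha<1$, and define $\Delta$ by (1.3). With probability at least $1-\alpha$, the Jacobian $f'$ is stable on $B(x^*,200\Delta)$. On this event the following statements hold for $F=f-y$, simultaneously for all $\epsilon>0$ and all real $x_0$ with $\|x_0-x^*\|\le\Delta$.*

*(a) For every $y$ with $\|y-f(x^*)\|\le\epsilon/24$, Algorithm 2.1 with Algorithm 4.1 returns a point with $\|F(x)\|\le\epsilon$ and $\|x-x^*\|\le7\Delta$. It either stops in Step 0 or has the cost (4.3).*

*(b) For $y=f(x^*)$, the cost bound improves to (4.4), the final convergence has order $2\gamma$ as in Theorem 3.1, and*

$$\frac\sigma6\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\text{for all real }x\text{ with }\|x-x^*\|<25\Delta .$$

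*Proof.* Stability is preserved under the substitution $x\mapsto\bar x+sx$, with the radius scaled accordingly. So we may take $\bar x=0$ and $s=1$. Put $\rho=200\Delta$ and $K=1/(31\rho)$.

For $j>r$, the polynomial $P_j$ vanishes identically. For $j\le r$, it has degree at most $rD$. Let $P_j^{(k)}$ be the array of its partial derivatives of order $k$, indexed by ordered $k$-tuples. Apply Lemma 5.3 to $P_j^{(k-1)}$ with the threshold $kK$. The inequalities

$$\|P_j^{(k)}(x^*)\|_F\le kK\,\|P_j^{(k-1)}(x^*)\|_F\qquad(1\le j\le r,\ 1\le k\le rD)$$

all hold, except with probability at most

$$r\sum_{k=1}^{rD}\frac{43\,rD}{kK}\le1333\,\rho\,r^2D\ln(erD)=\frac{1333}{1500}\,\alpha .$$

When they hold, $\|P_j^{(k)}(x^*)\|_F\le k!\,K^k\|P_j(x^*)\|$ for all $k$. For complex $z\in B(x^*,\rho)$, Taylor's formula then gives

$$\|P_j(z)-P_j(x^*)\|\le\sum_{k\ge1}(K\rho)^k\|P_j(x^*)\|=\tfrac1{30}\|P_j(x^*)\| .$$

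By Lemma 5.1, $f'$ is stable on $B(x^*,\rho)$.

A stable Jacobian is $\tau$-stable for every $\tau$, so (a) follows from Theorems 2.1 and 4.1. Further, $f'(x^*)\ne0$, since otherwise $f'$ would vanish on the ball by Lemma 2.3. Hence Assumption 3.1 holds when $y=f(x^*)$, and (b) follows from Lemma 3.1 and Theorems 3.1 and 4.1. □

For a bounded analytic map, the logarithm of the accuracy takes the place of the degree.

**Theorem 5.2.** *Let $f$ be holomorphic on $B(\bar x,R)$ and real at real points, with $\|f'\|\le M_0$ there. Let $0<\epsilon\le M_0R$, $0<s\le R$, $0<\alpha<1$ and $x^*\sim N(\bar x,s^2I)$. Define $\Delta$ by (1.3) with*

$$r=\min\{m,n\},\qquad D=\lceil\log_2(2M_0R/\epsilon)\rceil .$$

*With probability at least $1-\alpha-16ns^2/R^2$, statement (a) of Theorem 5.1 holds for this $\epsilon$ and all real $x_0$ with $\|x_0-x^*\|\le\Delta$.*

*Proof.* Let $\tilde f$ be the Taylor polynomial of $f$ of degree $D$ at $\bar x$. By Cauchy's estimates,

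$$\|f'-\tilde f'\|\le2^{1-D}M_0\le\epsilon/R\qquad\text{on }B(\bar x,R/2).$$

By Markov's inequality, $\|x^*-\bar x\|\le R/4$ except with probability at most $16ns^2/R^2$. In that case $B=B(x^*,200\Delta)$ lies in $B(\bar x,R/2)$. Except with probability at most $\alpha$, $\tilde f'$ is stable on $B$. This follows from Theorem 5.1, and is trivial if $\tilde f$ is constant.

On both events, the vector $w$ that (1.4) provides for $\tilde f$ satisfies

$$\|f'(z')w-f'(z)v\|\le\tfrac1{10}\|\tilde f'(z)v\|+\frac\epsilon R\big(\|w\|+\|v\|\big)\le\tfrac1{10}\Big(\|f'(z)v\|+\frac{22\epsilon}R\|v\|\Big).$$

Since $\Delta\le R/528$, we have $22\epsilon/R\le\epsilon/(24\Delta)$. So Assumption 2.1(i) holds, and Theorems 2.1 and 4.1 apply. □

## 6 Examples and lower bounds

The first example shows that no rule for the radius can replace the continuation step in a descent method based on the linear model.

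**Example 6.1.** Let $f(x)=(x_2-x_1^2,\ \lambda x_1)$ with $0<\lambda\le1$, and let $y=f(x^*)$ for any fixed $x^*$. Then $\kappa$ is of order $1/\lambda$. The choice $w=v+(0,\,2(z_1'-z_1)v_1)$ shows that $f'$ is stable on every ball of radius $1/40$.

Start at the point with $F_1=0$ and first coordinate $x_1^*+a$, where $a>0$. Its residual is $\lambda a$. Consider any method whose accepted steps satisfy

$$\|F(x)+F'(x)d\|\le\lambda a,\qquad\|F(x+d)\|\le\lambda a .$$

This includes monotone Gauss–Newton trust region and Levenberg–Marquardt methods with any parameter rule, and in particular the method of [20]. Since $F_1(x+d)=F_1(x)+F_1'(x)d-d_1^2$, every step has $d_1^2\le2\lambda a$. Halving the residual requires moving $x_1$ by at least $a/2$, and so takes at least $\sqrt{a/(8\lambda)}$ steps. For small fixed $a$ this is of order $\sqrt\kappa$, while Algorithm 2.1 needs $O(\log^2 2\kappa)$ evaluations.

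Both freedoms in (1.4) are needed. Here $v=(1,2z_1)$ shows that the choice $w=v$ fails once $|z_1-z_1'|>\lambda/20$. For the map $(x_2,\ x_2^2+\lambda x_1)$, the vector $v=(0,1)$ shows that the choice $f'(z')w=f'(z)v$ fails once $|z_2-z_2'|>\lambda/20$.

**Example 6.2.** Let $f(x)=(x_1,\ x_2-2x_1^2,\ \dots,\ x_n-2x_{n-1}^2)$, a chained Rosenbrock map with $L=4$. The $(n,1)$ entry of $f'(x)^{-1}$ is $\prod_{i<n}4x_i$. For a standard Gaussian variable $g$ we have $\mathbb E\ln|4g|>0.75$. By the law of large numbers, a standard Gaussian $x^*$ has $\sigma\le e^{-0.7n}$ with probability tending to one. So the radius $\sigma/L$ is exponentially small, while (1.3) is of order $\alpha/(n^2\log n)$.

Next, an exceptional set of solutions cannot be avoided by any efficient algorithm.

**Proposition 6.1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm does the following for all quadratic systems with rational data: given $x_0$ and $\epsilon$, it finds a point with $\|F(x)\|\le\epsilon$ whenever $\operatorname{dist}(x_0,X^*)\le\Delta$. Here $\Delta$ is given by (1.3) with $s=1$, $\alpha=1/2$, $r=n$ and $D=2$.*

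*Proof.* Let $a_1,\dots,a_n$ be positive integers forming an instance of the NP-complete problem PARTITION. Choose a rational $t\in(0,\Delta/n]$ with $O(\log 2n)$ bits. Put

$$F(x)=(x_1^2-t^2,\ \dots,\ x_n^2-t^2,\ a^Tx),\qquad x_0=0,\qquad\epsilon=\frac{t^2}{3\sum_ia_i}.$$

A partition gives a solution at distance $t\sqrt n\le\Delta$ from $x_0$.

Conversely, let $\|F(x)\|\le\epsilon$, and let $b\in\{\pm1\}^n$ be a sign vector of $x$. Then $|x_i-tb_i|\le\epsilon/t$, so $t|a^Tb|\le\epsilon+t/3<t$. Hence the integer $a^Tb$ is zero. Running the algorithm for its time bound and checking $b$ would decide PARTITION. □

Finally, we bound the number of rounds from below on the class of stable systems. The proof uses a resisting oracle in the manner of [12].

**Theorem 6.1.** *Let $N\ge2$ and $W\ge1$ be integers, and let $m=n=N(NW+1)$. Consider a deterministic method that uses fewer than $N$ rounds of at most $W$ evaluations each. There are a quadratic map $F$ and a tolerance $\epsilon$, the latter depending only on $N$, such that*

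*(i) Assumptions 2.1 and 3.1 hold with $x_0=0$ and $\Delta=M=1$;*

*(ii) $\log(1/\epsilon)$ and $\log\kappa$ are $O(N\log N)$;*

*(iii) the output $x$ of the method has $\|F(x)\|>\epsilon$.*

*Proof.* Split $x$ into blocks $x^1,\dots,x^N\in\mathbb R^{NW+1}$. Put

$$a=N^{-1/2},\qquad\lambda=10^{-4}a,\qquad\epsilon=2^{-N}a\lambda^{N-1}.$$

For unit vectors $v_1,\dots,v_N$, let $t_0=a$ and $t_j=v_j^Tx^j$, and define the blocks of $F$ by

$$F^j(x)=\lambda^{j-1}\Big(x^j-\frac{t_{j-1}^2}{a}\,v_j\Big),\qquad j=1,\dots,N .$$

The solution $x^*=(av_1,\dots,av_N)$ has norm $1$.

We have $F'(z)=(I+C(z))\Lambda$ with $\Lambda=\operatorname{diag}(\lambda^{j-1}I)$. The only nonzero blocks of $C(z)$ are $-2\lambda a^{-1}t_{j-1}v_jv_{j-1}^T$, in the positions $(j,j-1)$ with $j\ge2$. Thus $M=1$, and $\|C(z)\|\le0.0402$ on $B(x^*,200)$. It follows that (1.4) holds there with $w=v$ and $\tau=0$, and that $\kappa\le2\lambda^{1-N}$. This proves (i) and (ii).

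Regard the output of the method as the only point of round $N$. When the points of round $k$ have been announced, choose $v_k$ orthogonal to the $k$-th blocks of all points of rounds $1,\dots,k$. There are at most $NW$ such points. At a point of round $k$ we then have $t_j=0$ for all $j\ge k$. So $F$ and $F'$ at that point depend only on $v_1,\dots,v_k$, and the construction is consistent.

At the output put $c_j=t_j/a$, so that $c_0=1$ and $c_N=0$. If $\|F(x)\|\le\epsilon$, then $|c_j-c_{j-1}^2|\le2^{-N}$ for all $j$. Since $1-c^2\le2(1-c)$ for real $c$,

$$1-c_j\le2(1-c_{j-1})+2^{-N}.$$

This gives $1-c_N\le(2^N-1)2^{-N}<1$, a contradiction. □

Hence a dimension-free bound for stable systems, with batch sizes independent of the dimension, needs $\Omega(\bar q/\log\bar q)$ rounds. In particular, on this class no deterministic method converges superlinearly with a fixed order uniformly in the conditioning and the dimension.

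## 7 Conclusion

For any polynomial model and a Gaussian planted solution, the Jacobian is stable with high probability on a ball whose radius depends only on the degree, the rank, the variance and the failure probability. On a fixed fraction of this ball the local error bound holds, and the system can be solved with a polylogarithmic number of function and Jacobian evaluations. The least positive singular value, which limits the radius in the earlier theory, now affects only the time at which superlinear convergence begins.

The result is local, and its constants have not been optimized. The extrapolation needs a working precision that grows with $q$, and we make no claim about practical performance. Two questions remain open: the best dependence of the radius on $r$ and $D$, and whether the total number of evaluations can be reduced from $O(\bar q^{\,2})$ to nearly $O(\bar q)$.
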